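# The Sample Cost of Hiding a Functional Confounder

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Darwiche showed that certain variables which are functions of their parents can go unobserved with no loss of identifiability. We show that this guarantee does not extend to sample size, and we determine the loss for their basic example. A confounder with $k$ states is an unknown function of an observed variable with $d$ states. Treatment and outcome are binary, and treatment probabilities are bounded away from 0 and 1.

For fixed $k$ and a fixed small error, a constant number of records suffices when the confounder is observed. When it is hidden, the worst case requires $\Theta(d^{2/3})$ records for $k=2$ and $\Theta(d/\log d)$ records for every $k\ge3$. Three states are therefore as hard as unrestricted confounding, even for a suitable choice of known treatment and outcome tables. If the observed variable is uniform, the requirement is instead $\Theta(d^{1-1/(2k-1)})$. In all three cases we find the minimax error, up to constant factors, for every sample size and every $d\ge2$.

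## 1 Introduction

Suppose we want the probability that a patient recovers when given a drug, and the patient's clinic influences both prescription and recovery. The standard remedy is to record the clinic and adjust for it (Pearl, 2009). Suppose further that each postal code is served by one clinic. We can then adjust for the postal code, even if we do not know which clinic serves which code. But there may be three clinics and thousands of postal codes. How much more data does the second adjustment need?

More precisely, consider the causal graph $G$ with edges

$$A\to B,\qquad B\to X,\qquad B\to Y,\qquad X\to Y,$$

where $B$ is *functional*: it equals $f(A)$ for an unknown function $f$. Chen and Darwiche (2024a, Section 5) use this graph to show that a functional dependency can make a causal effect identifiable. They also prove that observed functional variables such as $B$ can be removed while preserving identifiability, and propose this as a way to avoid costly or sensitive measurements. Related work treats other constraints (Chen and Darwiche, 2024b, 2025) and weaker positivity assumptions (Hwang et al., 2024). These results concern what can be computed from the exact observational distribution.

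A separate line of work studies adjustment for a variable with $d$ states using $n$ records. Zeng et al. (2024) proved a lower bound of order $n^{-1/2}+d/(n\log n)$ on the root mean squared error when $d\lesssim n\log n$. Tan and Syrgkanis (2026) reported a matching estimator. This does not answer our question. The hard instances of Zeng et al. let the treatment probability vary with the probability of the state, with no fixed bound on its number of values. In $G$, the states of $A$ share at most $k$ conditional distributions, where $k$ is the number of states of $B$.

We determine how much this sharing helps, for binary $X,Y$ and treatment probabilities in $[\eta,1-\eta]$. The table gives the number of independent records that is necessary and sufficient for worst-case expected error $\varepsilon$. It holds for all sufficiently small $\varepsilon$, up to factors depending only on $k$ and $\eta$.

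| Setting | Number of records |
|---|---|
| $B$ observed | $\varepsilon^{-2}$ |
| $B$ hidden, $k=2$ | $\varepsilon^{-2}+\min\{d^{2/3}\varepsilon^{-4/3},\ d^{3/4}\varepsilon^{-1}\}$ |
| $B$ hidden, $k\ge3$ | $\varepsilon^{-2}+d/(\varepsilon\log d)$ |
| $B$ hidden, $A$ uniform | $\varepsilon^{-2}+d^{1-1/(2k-1)}\varepsilon^{-2/(2k-1)}$ |

The third row strengthens the lower bound of Zeng et al. to three fixed, known conditional distributions. The second row shows that three is the smallest number for which this is possible, even when the distributions are unknown.

Several of our tools come from earlier work. Moment matching for discrete distributions follows Jiao et al. (2015) and Wu and Yang (2016). Masking rare states with more frequent ones comes from closeness testing (Batu et al., 2013; Chan et al., 2014). The number $2k-1$ is the classical group size that identifies a mixture of $k$ components (Teicher, 1963; Vandermeulen and Scott, 2019), and our estimator for uniform $A$ fits moments in the manner of Wu and Yang (2020).

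Section 2 fixes the model, and Section 3 defines the estimation problem. Section 4 isolates the property that separates two states from three. Section 5 contains the main results, and Section 6 concludes. The proofs are in the Appendix.

## 2 Technical Preliminaries

Throughout, $n\ge1$, $d\ge2$, and $\eta\in(0,1/4]$ is fixed. We write $\lesssim$, $\gtrsim$ and $\asymp$ for comparisons up to positive constant factors. These factors depend only on $\eta$ unless stated otherwise, and never on $n$ or $d$.

### 2.1 Cells and Types

We call each state $a\in\{1,\dots,d\}$ of $A$ a *cell*. Variables $X$ and $Y$ take values in $\{0,1\}$.

**Definition 1.** A *type* is a distribution $\theta$ over $(X,Y)$ with $\eta\le\theta(X=1)\le1-\eta$. We write

$$s(\theta)=\theta(X=1),\qquad q(\theta)=\theta(X=1,Y=1),\qquad \mu(\theta)=q(\theta)/s(\theta).$$

A *cell model* specifies probabilities $p_a=\Pr(a)$ and types $\theta_a=\Pr(X,Y\mid a)$. Its *effect* is

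$$\psi=\sum_a p_a\,\mu(\theta_a).$$

Subscripts carry over, so $s_a=s(\theta_a)$, and so on. In graph $G$ we have $\theta_a=\Pr(X,Y\mid B=f(a))$, and $\psi$ is the causal effect $\Pr(Y=1\mid do(X=1))$.

### 2.2 Classes of Models

We consider three classes of cell models on $d$ cells.

- $\mathcal M_k$ contains the models with at most $k$ distinct types. These arise from $G$ when $B$ has $k$ states and all conditional probability tables (CPTs) are unknown.
- $\mathcal U_k$ contains the models of $\mathcal M_k$ with $p_a=1/d$ for all $a$.
- $\mathcal M_\Theta$ contains the models whose types belong to a given finite set $\Theta$. These arise from $G$ when the CPTs of $X$ and $Y$ are known, leaving only $\Pr(A)$ and $f$ unknown.

## 3 From Identifiability to Estimation

Identifiability says that $\Pr(A,X,Y)$ determines $\psi$. The next definition measures how well a sample determines it.

**Definition 2.** The *minimax risk* of a class $\mathcal M$ is

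$$R_n(\mathcal M)=\inf_{\hat\psi}\ \sup_{M\in\mathcal M}\ \mathbb E_M|\hat\psi-\psi|,$$

where $\hat\psi$ ranges over possibly randomized estimators based on $n$ independent records $(A,X,Y)$.

Estimators may be clipped to $[0,1]$, so the risk is at most 1. The expected error of a clipped estimator is continuous in the model parameters. Hence the positivity constraint $\Pr(A,X,Y)>0$, which selects a dense subset of $\mathcal M_k$ or $\mathcal U_k$, does not change their risks.

Two baseline bounds frame our results. The first is the known rate for unrestricted adjustment (Tan and Syrgkanis, 2026). We include a short proof of the form we need.

**Proposition 1.** Every class $\mathcal M$ of cell models on $d$ cells satisfies
$$R_n(\mathcal M)\lesssim n^{-1/2}+\frac{d}{n\log d}.$$

**Proposition 2.** The classes $\mathcal M_k$ and $\mathcal U_k$ have risk $\gtrsim n^{-1/2}$. So does $\mathcal M_\Theta$ if $\mu$ is not constant on $\Theta$, with a constant depending on $\Theta$.

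When $B$ is observed, we can use its states as cells in Proposition 1. For fixed $k$, the risk is then $O(n^{-1/2})$ regardless of $d$. This is tight, since the first part of Proposition 2 is proved with $B$ constant. Any dependence on $d$ below is therefore caused by hiding $B$.

## 4 Linear Sets of Types

When $n$ is much smaller than $d$, most records may be alone in their cells. Such records reveal an average of the types. We first ask when this average determines the effect.

**Definition 3.** A finite set of types $\Theta$ is *linear* if some function $g:\{0,1\}^2\to\mathbb R$ satisfies $\mathbb E_\theta\, g(X,Y)=\mu(\theta)$ for all $\theta\in\Theta$.

Consider the doubly robust score of Robins et al. (1994), with a constant treatment probability $u$ and a constant outcome mean $v$:

$$g_{u,v}(x,y)=v+\frac{x(y-v)}{u}.$$

For a type $\theta$ with coordinates $s,q,\mu$, direct calculation gives

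$$\mathbb E_\theta\, g_{u,v}-\mu=\frac{Q_{u,v}(\theta)}{us},\qquad\text{where } Q_{u,v}(\theta)=(s-u)(q-vs). \tag{1}$$

The error vanishes if $u=s$ or $v=\mu$. Given two types, we can thus cancel the first error with $u$ and the second with $v$.

Three types can defeat every score. For $s\in[1/4,3/4]$, let $\theta[s]$ be the following type.

| $(x,y)$ | $(1,1)$ | $(1,0)$ | $(0,1)$ | $(0,0)$ |
|---|---|---|---|---|
| probability | $1/8$ | $s-1/8$ | $(1-s)/2$ | $(1-s)/2$ |

Its entries are affine in $s$ and at least $1/8$, and $\mu(\theta[s])=1/(8s)$. An equal mixture of $\theta[1/4]$ and $\theta[3/4]$ has average type $\theta[1/2]$. Yet the mixture has effect $1/3$, while $\theta[1/2]$ has effect $1/4$.

**Proposition 3.** Every set of at most two types is linear. The set $\Theta_3=\{\theta[1/4],\theta[1/2],\theta[3/4]\}$ is not linear. For $k\ge5$, Lebesgue-almost every choice of $k$ types is not linear.

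## 5 Estimation with a Hidden Functional Confounder

We begin with known CPTs for $X$ and $Y$. Hiding $B$ then either preserves the rate $n^{-1/2}$ or makes the problem as hard as unrestricted adjustment.

**Theorem 1.** Let $\Theta$ be a finite set of types. If $\Theta$ is linear, then $R_n(\mathcal M_\Theta)\lesssim n^{-1/2}$. Otherwise,

$$R_n(\mathcal M_\Theta)\asymp\min\Big\{1,\ \frac1{\sqrt n}+\frac{d}{n\log d}\Big\}.$$

The constants may depend on $\Theta$.

By Proposition 3, the hard case covers almost all CPTs once $B$ has five states. Applying the theorem to $\Theta_3$ gives the following.

**Corollary 1.** For every $k\ge3$, with constants independent of $k$,

$$R_n(\mathcal M_k)\asymp\min\Big\{1,\ \frac1{\sqrt n}+\frac{d}{n\log d}\Big\}.$$

In the clinic example, suppose the three clinics are known to have the types in $\Theta_3$. The effect depends only on their shares of the population. Postal codes that appear repeatedly carry information about their clinics, but the shares among those codes can differ from the shares among rare codes. The proof hides the whole difference in the rare codes.

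We next turn to a binary $B$ with unknown CPTs. An unbiased score $g_{u,v}$ exists, but it must be learned.

**Theorem 2.**

$$R_n(\mathcal M_2)\asymp\min\Big\{1,\ \frac1{\sqrt n}+\frac{\sqrt d\,\min\{n,d\}^{1/4}}{n}\Big\}.$$

The estimator chooses $(u,v)$ from pairs and triples of records that share a cell. It uses $g_{u,v}$ only in cells where a separate batch has no treated record. It needs no separation between the two types and no lower bound on their probabilities.

The advantage of a binary $B$ requires that $B$ screen off $A$ from both $X$ and $Y$. If we add the edge $A\to Y$, then $B$ is still a balancing score (Rosenbaum and Rubin, 1983). If we add $A\to X$ instead, it is still a prognostic score (Hansen, 2008). In either graph, $B$ alone satisfies the back-door criterion.

**Corollary 2.** Add exactly one of the edges $A\to X$ and $A\to Y$ to $G$. Let $B$ be binary and functional, and keep treatment probabilities in $[\eta,1-\eta]$. The minimax risk is $\asymp n^{-1/2}$ when $B$ is observed, and $\asymp\min\{1,\ n^{-1/2}+d/(n\log d)\}$ when $B$ is hidden.

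These lower bounds use unequal, unknown cell probabilities. A polynomial cost remains when all cells are equally likely.

**Theorem 3.** For every $k\ge1$, with constants depending on $k$ and $\eta$,

$$R_n(\mathcal U_k)\asymp\min\Big\{1,\ \frac1{\sqrt n}\Big(1+\frac dn\Big)^{k-1}\Big\}.$$

For example, replace $A$ by $N$ independent fair bits that are all parents of a binary $B$. Every variable in the graph is now binary, and the effect is identifiable with or without $B$. At a fixed small error, omitting this one bit from each record raises the required number of records from a constant to $\Theta(2^{2N/3})$.

The results also say when hiding $B$ costs only a constant factor in risk. For large $n$, this happens exactly when $d\lesssim n^{2/3}$ in $\mathcal M_2$, when $d\lesssim\sqrt n\log n$ in $\mathcal M_k$ with $k\ge3$, and when $d\lesssim n$ in $\mathcal U_k$ with fixed $k\ge2$.

## 6 Conclusion

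We determined the minimax cost of hiding a functional confounder in a four-variable graph, with binary treatment and outcome and fixed overlap. With two states, the functional structure gives a polynomial saving over unrestricted adjustment. With three states, it gives no saving in the worst case. Elimination of functional variables therefore cannot come with a general sample-size guarantee that is independent of the number of parent states. We have not determined the rates for general graphs or for a known non-uniform $\Pr(A)$, nor the sharp dependence on $\eta$.

## References

- T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith and P. White (2013). Testing closeness of discrete distributions. *Journal of the ACM*.
- S.-O. Chan, I. Diakonikolas, G. Valiant and P. Valiant (2014). Optimal algorithms for testing closeness of discrete distributions. *SODA*.
- Y. Chen and A. Darwiche (2024a). Identifying causal effects under functional dependencies. *NeurIPS*. arXiv:2403.04919.
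- Y. Chen and A. Darwiche (2024b). Constrained identifiability of causal effects. arXiv:2412.02869.
- Y. Chen and A. Darwiche (2025). On the granularity of causal effect identifiability. arXiv:2510.16703.
- B. B. Hansen (2008). The prognostic analogue of the propensity score. *Biometrika*.
- I. Hwang, Y. Choe, Y. Kwon and S. Lee (2024). On positivity condition for causal inference. *ICML*.
- J. Jiao, K. Venkat, Y. Han and T. Weissman (2015). Minimax estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory*.
- J. Pearl (2009). *Causality*, 2nd ed. Cambridge University Press.
- J. M. Robins, A. Rotnitzky and L. P. Zhao (1994). Estimation of regression coefficients when some regressors are not always observed. *JASA*.
- P. R. Rosenbaum and D. B. Rubin (1983). The central role of the propensity score in observational studies for causal effects. *Biometrika*.
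- G. Szegő (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.
- J. Tan and V. Syrgkanis (2026). CausalSmith: A formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511.
- H. Teicher (1963). Identifiability of finite mixtures. *Annals of Mathematical Statistics*.
- A. B. Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.
- R. A. Vandermeulen and C. D. Scott (2019). An operator theoretic approach to nonparametric mixture models. *Annals of Statistics*.
- Y. Wu and P. Yang (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*.
- Y. Wu and P. Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*.
- Z. Zeng, S. Balakrishnan, Y. Han and E. H. Kennedy (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

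## Appendix A. More on Poisson Sampling

A cell with *intensity* $\lambda$ and type $\theta$ produces a $\mathrm{Poi}(\lambda)$ number of independent draws from $\theta$. It produces the sequence $z=(z_1,\dots,z_t)$ with probability

$$e^{-\lambda}\frac{\lambda^t}{t!}\prod_{i=1}^t\theta(z_i). \tag{2}$$

### A.1 Upper Bounds

Let $\nu=n/6$. We may assume access to three independent batches of records, each of size $\mathrm{Poi}(\nu)$. Their total size exceeds $n$ with probability at most $2/n$ by Chebyshev's inequality. Returning 0 in that event adds at most $2/n$ to the error of a clipped estimator. Within a batch, cells are independent and have intensities $\lambda_a=\nu p_a$. Cells with $p_a=0$ can be ignored.

Let $N_a$ count the records of cell $a$ in batch 1. Let $T_a$ count its treated records in batch 2, so $T_a\sim\mathrm{Poi}(\tau_a)$ with $\tau_a=\lambda_as_a\ge\eta\lambda_a$. Let $\bar Y_a$ be the mean outcome of these treated records, with $\bar Y_a=0$ if $T_a=0$. Define

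$$\hat\psi_0=\frac1\nu\sum_aN_a\bar Y_a.$$

**Lemma 1.** $\operatorname{Var}(\hat\psi_0)\le2/(\eta\nu)$.

*Proof.* Given $T_a$, the mean of $(\bar Y_a-\mu_a)^2$ is at most $1/(T_a+1)$. Hence $\operatorname{Var}\bar Y_a\le\mathbb E[1/(T_a+1)]\le1/\tau_a$. By independence,

$$\operatorname{Var}(N_a\bar Y_a)=\lambda_a\mathbb E\bar Y_a^2+\lambda_a^2\operatorname{Var}\bar Y_a\le2\lambda_a/\eta.$$

Sum over the cells and divide by $\nu^2$. ∎

### A.2 Lower Bounds

We use two standard facts (Tsybakov, 2009, Chapter 2). For laws $P_0,P_1$, numbers $\psi_0,\psi_1$ and any estimator,

$$\mathbb E_0|\hat\psi-\psi_0|+\mathbb E_1|\hat\psi-\psi_1|\ge|\psi_1-\psi_0|\,\big(1-\mathrm{TV}(P_0,P_1)\big). \tag{3}$$

Also, $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ and $1+\chi^2$ is multiplicative over products. Therefore

$$D\,\chi^2(P_1\Vert P_0)\le1/5\quad\Longrightarrow\quad\mathrm{TV}(P_0^{\otimes D},P_1^{\otimes D})\le1/4. \tag{4}$$

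**Lemma 2.** Consider two priors, indexed by $h=0,1$, on arrays $(\lambda_a,\theta_a)_{a\le d}$. Suppose that:

1. always $\Lambda=\sum_a\lambda_a\ge2n$, and the model with $p_a=\lambda_a/\Lambda$ belongs to $\mathcal M$;
2. its effect satisfies $\mathbb E_h|\psi-\psi_h|\le n^{-1/2}$ for a number $\psi_h$;
3. when cells produce data independently by (2), the two marginal laws of the data are within total variation $1/4$.

Then $R_n(\mathcal M)+3n^{-1/2}\ge\frac38|\psi_1-\psi_0|$.

*Proof.* Take a clipped estimator with worst-case error $R$. Pool the records of all cells, with their cell labels, in uniformly random order. Given the array and the total count, they are independent records from the model. The count is below $n$ with probability at most $2/n$. Apply the estimator to the first $n$ records, and return 0 if there are fewer. Under prior $h$, the result has expected distance at most $R+2/n+n^{-1/2}$ from $\psi_h$. Now apply (3). ∎

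**Lemma 3.** Let $1\le D\le d-1$ and let $\theta^*$ be a type. Let $\Gamma_0,\Gamma_1$ be finitely supported distributions of $(\lambda,\theta)$ with the same marginal for $\lambda$. Let $P_h$ be the average of (2) under $\Gamma_h$. Suppose that:

1. for each $h$, the class $\mathcal M$ contains every model that uses only $\theta^*$ and the types of $\Gamma_h$;
2. $D\,\mathbb E\lambda\le n$ and $D\,\mathbb E\lambda^2\le n$;
3. $\mathrm{TV}(P_0^{\otimes D},P_1^{\otimes D})\le1/4$.

Then, with $\delta=|\mathbb E_1[\lambda\mu]-\mathbb E_0[\lambda\mu]|$,

$$R_n(\mathcal M)+3n^{-1/2}\ge\frac{D\delta}{8n}.$$

*Proof.* Draw $D$ cells independently from $\Gamma_h$. Give one further cell intensity $2n$ and type $\theta^*$. Give all remaining cells intensity 0 and type $\theta^*$. Put

$$\psi_h=\frac{2n\mu(\theta^*)+D\,\mathbb E_h[\lambda\mu]}{2n+D\,\mathbb E\lambda}\in[0,1].$$

The variable $\Lambda(\psi-\psi_h)=\sum_a\lambda_a(\mu_a-\psi_h)$ has mean zero and variance at most $D\,\mathbb E\lambda^2\le n$. Since $\Lambda\ge2n$, we get $\mathbb E_h|\psi-\psi_h|\le n^{-1/2}$. The data of the further cell are independent of the rest and have the same law under both priors. Finally, $|\psi_1-\psi_0|\ge D\delta/(3n)$, so Lemma 2 gives the claim. ∎

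In every application, Proposition 2 lets us absorb the term $3n^{-1/2}$ into a constant multiple of $R_n(\mathcal M)$.

## Appendix B. Proofs

### Proof of Proposition 1

Let $L=\lceil(\log_2d)/10\rceil$. For integers $t\ge0$ define

$$\phi(t)=\frac{(-2)^t}{L(t+1)}\binom{L}{t+1},$$

so $\phi(0)=1$ and $\phi(t)=0$ for $t\ge L$. The estimator is

$$\hat\psi=\hat\psi_0-\frac1\nu\sum_aN_a\,\phi(T_a)\,\bar Y_a.$$

**Bias.** Since $1-\phi(0)=0$, we have $\mathbb E\hat\psi=\sum_ap_a\mu_a(1-\mathbb E\phi(T_a))$. The Laguerre polynomial $\mathcal L_L(x)=\sum_{j=0}^L\binom Lj(-x)^j/j!$ satisfies $|\mathcal L_L(x)|\le e^{x/2}$ for $x\ge0$ (Szegő, 1975, Section 7.21). For $T\sim\mathrm{Poi}(\tau)$, comparing coefficients gives

$$|\mathbb E\phi(T)|=e^{-\tau}\,\frac{|1-\mathcal L_L(2\tau)|}{2L\tau}\le\frac1{L\tau}.$$

The absolute bias is thus at most $\sum_ap_a/(L\tau_a)\le d/(\eta\nu L)$.

**Variance.** We have $\phi(t)^2\le32^L2^{-t}$, so $\mathbb E\phi(T_a)^2\le32^Le^{-\tau_a/2}$. Hence

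$$\operatorname{Var}\big(N_a\phi(T_a)\bar Y_a\big)\le(\lambda_a+\lambda_a^2)\,32^Le^{-\eta\lambda_a/2}\lesssim\sqrt d.$$

The correction term therefore has standard deviation $\lesssim d^{3/4}/n\lesssim d/(n\log d)$. Lemma 1 handles $\hat\psi_0$. ∎

### Proof of Proposition 2

Let $t=1/(5\sqrt n)$. For $\mathcal M_k$ and $\mathcal U_k$, take $A$ uniform and give all cells one type. Compare the uniform type with the type obtained from it by changing $\mu$ to $1/2+t$.

For $\mathcal M_\Theta$, take two cells whose types have different values of $\mu$. Compare the cell probabilities $(1/2,1/2)$ and $(1/2+t,1/2-t)$.

In both cases the $\chi^2$-divergence for one record is at most $4t^2\le1/(5n)$, and the effects differ by a constant multiple of $t$. Apply (4) and (3). ∎

### Proof of Proposition 3

For two types, use (1) with $(u,v)=(s_1,\mu_2)$. If $\Theta_3$ were linear, averaging the equations for $\theta[1/4]$ and $\theta[3/4]$ would give $1/3=1/4$.

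It follows that the four entries of $\theta$, together with $\mu(\theta)$, are five linearly independent functions on the set of types. The determinant of their values at five types is then a rational function that is not identically zero. It is nonzero almost everywhere. Wherever it is nonzero, these five types form a set that is not linear, and so does every superset. ∎

### Proof of Theorem 1

If $\Theta$ is linear, the sample mean of $g(X,Y)$ is unbiased and has variance $O(1/n)$. Suppose $\Theta$ is not linear. The upper bound is Proposition 1.

By linear algebra, there are coefficients $e_\theta$ with $\sum e_\theta\,\theta=0$ and $\sum e_\theta\,\mu(\theta)\ne0$. Summing entries in the first equation gives $\sum e_\theta=0$. Normalizing the positive and negative parts yields distributions $\rho_0,\rho_1$ on $\Theta$ with

$$\mathbb E_{\rho_0}\theta=\mathbb E_{\rho_1}\theta,\qquad \gamma:=|\mathbb E_{\rho_1}\mu-\mathbb E_{\rho_0}\mu|>0.$$

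In particular $\mu$ is not constant on $\Theta$, so Proposition 2 applies.

**First step: interpolation weights.** Let $L=\lceil\log_2d\rceil+1$. Take nodes $x_0=1/4$ and $x_i=i^2$ for $1\le i\le L$, and let

$$w_i=\prod_{j\ne i}\frac{x_j}{x_j-x_i}.$$

Lagrange interpolation at 0 gives $\sum_iw_i=1$ and $\sum_iw_ix_i^t=0$ for $1\le t\le L$. Wallis' product gives $1\le w_0\le\pi/2$. For $i\ge1$,

$$|w_i|=\frac1{4i^2-1}\cdot\frac{2\,(L!)^2}{(L-i)!\,(L+i)!}\le\frac2{4i^2-1}.$$

Since $\sum_{i\ge1}2/(4i^2-1)=1$ and $L\ge2$, we obtain

$$\sum_i|w_i|\le3,\qquad\sum_i|w_i|x_i\le L,\qquad H:=\sum_i\frac{|w_i|}{x_i}\in[4,8].$$

**Second step: the priors.** Let $\kappa=1/(12L)$. Draw $i$ with probability $|w_i|/(Hx_i)$ and set $\lambda=\kappa x_i$. Under $\Gamma_h$, draw the type from $\rho_h$ if $w_i>0$ and from $\rho_{1-h}$ otherwise. Then

$$\lambda\le L/12,\qquad\mathbb E\lambda\le\kappa,\qquad\mathbb E\lambda^2\le\kappa^2L\le\kappa.$$

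Let $\sigma$ be the signed measure with mass $w_i/(Hx_i)$ at $\kappa x_i$. Its total absolute mass is 1, and $\Gamma_1-\Gamma_0=\sigma\otimes(\rho_1-\rho_0)$. Moreover,

$$\int\lambda\,d\sigma=\frac\kappa H,\qquad\int\lambda^r\,d\sigma=0\quad(2\le r\le L+1). \tag{5}$$

Thus $\delta=\gamma\kappa/H\ge\gamma/(96L)$.

**Third step: the data.** For a sequence $z$ of length $t$,

$$P_1(z)-P_0(z)=\Big(\int e^{-\lambda}\frac{\lambda^t}{t!}\,d\sigma\Big)\Big(\int\prod_i\theta(z_i)\,d(\rho_1-\rho_0)\Big).$$

The second factor vanishes for $t\le1$. For each other $t$, its absolute values sum to at most 2 over $z$. Expanding $e^{-\lambda}$ and using (5),

$$\mathrm{TV}(P_0,P_1)\le\sum_{\substack{t\ge2,\ j\ge0\\t+j\ge L+2}}\frac{(L/12)^{t+j}}{t!\,j!}\le\sum_{r\ge L+2}\frac{(L/6)^r}{r!}\le\sum_{r\ge L+2}2^{-r}\le\frac1{4d}.$$

Here we used $r!\ge(r/e)^r$ and $e/6<1/2$.

Take $D=\min\{d-1,nL\}$ and any $\theta^*\in\Theta$. Total variation is subadditive over products, and $D\kappa\le n$, so Lemma 3 applies. With Proposition 2 it gives

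$$R_n(\mathcal M_\Theta)\gtrsim n^{-1/2}+\frac D{nL}\gtrsim\min\Big\{1,\ n^{-1/2}+\frac d{n\log d}\Big\}.\qquad∎$$

### Proof of Corollary 1

We have $\mathcal M_{\Theta_3}\subseteq\mathcal M_k$. Apply Theorem 1 for the lower bound and Proposition 1 for the upper bound. ∎

### Proof of Theorem 2

Write $m=\min\{n,d\}$. The upper bound rests on the following inequality, whose constant does not depend on the distance between the types.

**Lemma 4.** Let $\theta_1,\theta_2$ be types, $u,v\in[0,1]$, and $r_j=Q_{u,v}(\theta_j)$. Let $\alpha_j,\beta_j\ge0$ satisfy $\alpha_j^2\le6e\,m\beta_j$ and $\beta:=\beta_1+\beta_2>0$. Suppose that

$$|\alpha_1r_1+\alpha_2r_2|\le Z\sqrt m,\qquad|\beta_1r_1\xi_1+\beta_2r_2\xi_2|\le Z\sqrt\beta$$

for each of $(\xi_1,\xi_2)=(1,1),\ (s_1,s_2),\ (q_1,q_2)$. Then

$$\alpha_1r_1^2+\alpha_2r_2^2\le75\,Z\sqrt m.$$

*Proof.* Both factors of $Q_{u,v}$ lie in $[-1,1]$, so $|r_j|\le1$. If $r_1r_2\ge0$, the first hypothesis gives the claim.

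Otherwise, let $\Delta=\max\{|s_1-s_2|,|q_1-q_2|\}\le1$. Because the signs are opposite,

$$|r_j|\le|r_1-r_2|\le3\Delta.$$

Assume by symmetry that $\beta_1\ge\beta_2$. Choose the pair $(\xi_1,\xi_2)$ that attains $\Delta$. From its sum, subtract $\xi_2$ times the sum for $(1,1)$. This gives

$$\beta_1|r_1|\Delta\le2Z\sqrt\beta\le2Z\sqrt{2\beta_1}.$$

Since $\alpha_1\le\sqrt{6e\,m\beta_1}$, we get $\alpha_1|r_1|\Delta\le\sqrt{48e}\,Z\sqrt m\le12Z\sqrt m$. The first hypothesis then gives $\alpha_2|r_2|\Delta\le13Z\sqrt m$. Add these two bounds and use $|r_j|\le3\Delta$. ∎

#### Upper bound

**First step: the estimator.** In batch 3, let $C_a$ count the records of cell $a$, and list them as $(X_{ai},Y_{ai})$ in order of arrival. For $C_a\ge2$, put

$$K_a(u,v)=(X_{a1}-u)\,X_{a2}(Y_{a2}-v).$$

For each of the three functions $\xi(x,y)=1,\ x,\ xy$, define

$$S(u,v)=\sum_{a:\,C_a\ge2}K_a(u,v),\qquad S_\xi(u,v)=\sum_{a:\,C_a\ge3}K_a(u,v)\,\xi(X_{a3},Y_{a3}).$$

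Let $W$ count the cells with $C_a\ge3$. Choose $(\hat u,\hat v)\in[\eta,1]\times[0,1]$ to minimize

$$J(u,v)=\frac{|S(u,v)|}{\sqrt m}+\frac{\sum_\xi|S_\xi(u,v)|}{\sqrt{1+W}}.$$

The estimator is

$$\hat\psi=\hat\psi_0+\frac1\nu\sum_{a:\,T_a=0}\ \sum_{z\text{ in cell }a\text{ of batch 1}}g_{\hat u,\hat v}(z).$$

**Second step: bias and variance given batch 3.** We have $|g_{\hat u,\hat v}|\le2/\eta$. The contribution of cell $a$ to the double sum therefore has second moment at most

$$(2/\eta)^2(\lambda_a+\lambda_a^2)e^{-\eta\lambda_a}\lesssim\lambda_a.$$

With Lemma 1, this shows that the conditional variance of $\hat\psi$ is $\lesssim1/n$.

Write $\hat Q=Q_{\hat u,\hat v}$ and $\omega_a=\min\{\lambda_a,1\}$. By (1), the conditional bias is

$$b=\frac1\nu\sum_a\lambda_ae^{-\tau_a}\frac{\hat Q(\theta_a)}{\hat u\,s_a}.$$

Since $\lambda_ae^{-\tau_a}\le\omega_a/\eta$, the Cauchy–Schwarz inequality gives

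$$|b|\lesssim\frac{\sqrt{dV}}{n},\qquad\text{where }V=\sum_a\omega_a^2\,\hat Q(\theta_a)^2. \tag{6}$$

By Jensen's inequality, it remains to prove $\mathbb EV\lesssim\sqrt m$.

**Third step: counting pairs and triples.** From here on, subscripts $j=1,2$ refer to the two states of $B$. Put

$$\alpha_j=\sum_{a:\,f(a)=j}\Pr(C_a\ge2),\qquad\beta_j=\sum_{a:\,f(a)=j}\Pr(C_a\ge3),\qquad\beta=\beta_1+\beta_2.$$

We have $\omega_a^t/(e\,t!)\le\Pr(C_a\ge t)\le\omega_a^t$ and $\sum_a\omega_a\le m$. Over any set of cells, $(\sum\omega_a^2)^2\le(\sum\omega_a)(\sum\omega_a^3)$. With $r_j=\hat Q(\theta_j)$, these facts give

$$\alpha_1+\alpha_2\le m,\qquad\alpha_j^2\le6e\,m\beta_j,\qquad V\le\sqrt{6e\,m\beta},\qquad V\le2e\,(\alpha_1r_1^2+\alpha_2r_2^2).$$

If $\beta<1$, the third bound finishes the proof. Assume $\beta\ge1$.

**Fourth step: the fitted constants.** For fixed $(u,v)$, the means of our statistics are

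$$\bar S(u,v)=\sum_j\alpha_jQ_{u,v}(\theta_j),\qquad\bar S_\xi(u,v)=\sum_j\beta_jQ_{u,v}(\theta_j)\,\mathbb E_{\theta_j}\xi.$$

Let $E_2=\sup|S-\bar S|$ and $E_3=\sum_\xi\sup|S_\xi-\bar S_\xi|$, with suprema over $[0,1]^2$. Each difference is affine in $u$ and in $v$ separately, so its supremum is attained at one of four corners. The summands are independent and bounded by 1 in absolute value. At each corner, therefore, $\operatorname{Var}S\le m$ and $\operatorname{Var}S_\xi\le\beta$. It follows that

$$\|E_2\|_2\le4\sqrt m,\qquad\|E_3\|_2\le12\sqrt\beta.$$

Put $Z_0=E_2/\sqrt m+E_3/\sqrt{1+W}$. All four means vanish at $(s_1,\mu_2)$, so $J(\hat u,\hat v)\le J(s_1,\mu_2)\le Z_0$. By the triangle inequality,

$$\frac{|\bar S(\hat u,\hat v)|}{\sqrt m}+\frac{\sum_\xi|\bar S_\xi(\hat u,\hat v)|}{\sqrt{1+W}}\le2Z_0.$$

Lemma 4 thus applies with $Z=2Z_0\big(1+\sqrt{(1+W)/\beta}\big)$.

The count $W$ is a sum of independent indicators and has mean $\beta$. Hence

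$$\mathbb E\frac1{1+W}=\int_0^1\mathbb E\,t^W\,dt\le\int_0^1e^{-\beta(1-t)}\,dt\le\frac1\beta.$$

Cauchy–Schwarz now gives $\mathbb EZ_0\le16$ and $\mathbb E[Z_0\sqrt{1+W}]\le16\sqrt{1+\beta}$. As $\beta\ge1$, we get $\mathbb EZ\le80$. Lemma 4 yields $\mathbb EV\lesssim\sqrt m$, and (6) proves the upper bound.

#### Lower bound

Put

$$D=d-1,\qquad\theta^*=\theta[1/4],\qquad\zeta=\frac m{2d},\qquad\ell=\frac1{16}\min\Big\{\frac{m^{1/4}}{\sqrt d},\ \frac nd\Big\}.$$

Under both priors, a cell has intensity 1 and type $\theta^*$ with probability $\zeta$. Otherwise it has intensity $\ell$, and its type is chosen as follows:

- under $\Gamma_0$, it is $\theta[1/2]$;
- under $\Gamma_1$, it is $\theta[1/4]$ or $\theta[3/4]$ with equal probability.

Each prior uses two types, including $\theta^*$. Since $\lambda\le1$, we have $D\,\mathbb E\lambda^2\le D\,\mathbb E\lambda\le m/2+n/16\le n$. Also $\delta=(1-\zeta)\ell/12\ge\ell/24$.

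The laws $P_0,P_1$ agree on sequences of length at most 1. Each of the $4^t$ sequences of length $t\ge2$ satisfies

$$|P_1(z)-P_0(z)|\le\frac{\ell^t}{t!},\qquad P_0(z)\ge\frac{\zeta\,8^{-t}}{e\,t!}.$$

Since $32\ell^2\le1$,

$$D\,\chi^2(P_1\Vert P_0)\le\frac{ed}{\zeta}\sum_{t\ge2}\frac{(32\ell^2)^t}{t!}\le\frac{2ed^2}{m}(32\ell^2)^2\le\frac e{32}<\frac15.$$

By (4), Lemma 3 and Proposition 2, we get $R_n(\mathcal M_2)\gtrsim n^{-1/2}+d\ell/n$. This is the claimed lower bound. ∎

### Proof of Corollary 2

In both graphs, adjustment for $B$ is valid and $\Pr(X=1\mid b)\in[\eta,1-\eta]$. The argument of Section 3 gives the rate when $B$ is observed. When $B$ is hidden, the causal effect is still $\sum_ap_a\mu_a$, so Proposition 1 gives the upper bound.

For the lower bound, describe a type by $(s,\mu)$ and let the untreated outcome be a fair coin. The type is then an affine function of $(s,q)$.

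**Edge $A\to Y$.** Compare the equal mixture of $(\frac14,\frac14)$ and $(\frac34,\frac16)$ with the equal mixture of $(\frac14,\frac12)$ and $(\frac34,\frac1{12})$. Both have mean $(s,q)=(\frac12,\frac3{32})$, but their effects are $\frac5{24}$ and $\frac7{24}$. Only two values of $s$ occur, so $B$ can determine $s$ while $A$ determines $\mu$.

**Edge $A\to X$.** Compare the equal mixture of $(\frac14,\frac34)$ and $(\frac34,\frac14)$ with the mixture of $(\frac12,\frac34)$ and $(\frac12,\frac14)$ having weights $\frac14$ and $\frac34$. Both have mean $(s,q)=(\frac12,\frac3{16})$, but their effects are $\frac12$ and $\frac38$. Only two values of $\mu$ occur, so $B$ can determine $\mu$ while $A$ determines $s$.

In each case the four types form a set $\Theta$ that is not linear, and the graph realizes every model of $\mathcal M_\Theta$. Apply Theorem 1. ∎

### Proof of Theorem 3

Constants in this proof may depend on $k$. Let $\mathcal P$ be the set of monomials $s^iq^j$ with $j\in\{0,1\}$ and $1\le i+j\le2k-1$.

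**Lemma 5.** If $\pi,\pi'$ are distributions on types, each with at most $k$ atoms, then

$$\Big|\int\mu\,d(\pi-\pi')\Big|\le2(1+1/\eta)^{2k-1}\max_{P\in\mathcal P}\Big|\int P\,d(\pi-\pi')\Big|.$$

*Proof.* List all atoms as $\theta_1,\dots,\theta_{2k}$, with repetitions if needed. Define

$$\Pi(s)=\prod_{i=1}^{2k-1}\Big(1-\frac s{s_i}\Big),\qquad F(s,q)=q\,\frac{1-\Pi(s)}s+\mu_{2k}\,\Pi(s).$$

Since $\Pi(0)=1$, the function $F$ is a linear combination of 1 and the monomials in $\mathcal P$. Its coefficients have absolute sum at most $2(1+1/\eta)^{2k-1}$. Moreover, $F-\mu=(\mu_{2k}-\mu)\Pi(s)$ vanishes at every listed atom. We may thus replace $\mu$ by $F$ in the integral. ∎

#### Upper bound

Let $\pi$ be the distribution of $\theta_a$ for uniform $a$, so $\psi=\int\mu\,d\pi$. Use one batch, in which every cell has intensity $\lambda=\nu/d$.

Fix $P=s^iq^j\in\mathcal P$ and let $t=i+j$. Let $I_a$ count the ordered $t$-tuples of distinct records in cell $a$ that all have $X=1$ and whose first $j$ records have $Y=1$. Then $\mathbb EI_a=\lambda^tP(\theta_a)$.

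In $\mathbb EI_a^2$, disjoint pairs of tuples contribute exactly $(\mathbb EI_a)^2$. Pairs that share $l\ge1$ records contribute at most $\binom tl^2l!\,\lambda^{2t-l}$. So $\hat P=(d\lambda^t)^{-1}\sum_aI_a$ is unbiased for $\int P\,d\pi$, and

$$\operatorname{Var}\hat P\lesssim\frac1d\sum_{l=1}^t\lambda^{-l}\lesssim\frac1n\Big(1+\frac dn\Big)^{2k-2}.$$

Choose $\hat\pi$ with at most $k$ atoms to minimize $\max_P|\hat P-\int P\,d\hat\pi|$. A minimizer exists by compactness. Since $\pi$ is a candidate,

$$\max_P\Big|\int P\,d(\hat\pi-\pi)\Big|\le2\max_P\Big|\hat P-\int P\,d\pi\Big|.$$

By Lemma 5, the estimator $\int\mu\,d\hat\pi$ has the claimed error.

#### Lower bound

If $k=1$ or $n>d$, Proposition 2 suffices. Assume $k\ge2$ and $n\le d$.

**First step: a curve of mixtures.** Fix distinct $s_1,\dots,s_k\in(1/4,3/4)$ and weights $w_j=1/k$. Consider the map from weights and atoms to the moments $\sum_jw_js_j^t$, $0\le t\le2k-1$. Its Jacobian at this point is nonsingular. Otherwise a nonzero polynomial of degree at most $2k-1$ would have a double zero at every $s_j$.

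The inverse function theorem gives distributions $\pi_\epsilon$ on $k$ points of $(1/4,3/4)$, for $0\le\epsilon\le\epsilon_0$, with weights and atoms smooth in $\epsilon$. Their moments through order $2k-2$ are constant. Their moment of order $2k-1$ exceeds that of $\pi_0$ by $\epsilon$.

**Second step: the effects.** Write

$$\frac1s=\frac{1-\prod_j(1-s/s_j)^2}{s}+\frac{\prod_j(1-s/s_j)^2}{s}.$$

The first term is a polynomial of degree $2k-1$ with leading coefficient $-\prod_js_j^{-2}$. The second has a double zero at every $s_j$, so its integral under $\pi_\epsilon$ is $O(\epsilon^2)$. Let $\psi_\epsilon=\int(8s)^{-1}d\pi_\epsilon$. After decreasing $\epsilon_0$ if needed, we have $|\psi_\epsilon-\psi_0|\gtrsim\epsilon$.

**Third step: the data.** Give every cell intensity $\lambda=2n/d\le2$. Give it type $\theta[s]$, with $s$ drawn independently from $\pi_0$ under one prior and from $\pi_\epsilon$ under the other. These models belong to $\mathcal U_k$. Their effect has expected distance at most $d^{-1/2}\le n^{-1/2}$ from $\psi_0$ or $\psi_\epsilon$, respectively. Let $P_0,P_\epsilon$ be the laws of the data in one cell.

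For a sequence $z$ of length $t$, the product $\prod_i\theta[s](z_i)$ is a polynomial in $s$ of degree at most $t$. On $[1/4,3/4]$ it takes values in $[8^{-t},1]$, and its derivative is at most $t$ in absolute value. Its integrals under $\pi_0$ and $\pi_\epsilon$ therefore agree for $t\le2k-2$, and differ by $O(t\epsilon)$ otherwise. Summing over the $4^t$ sequences of each length and using $\lambda\le2$,

$$d\,\chi^2(P_\epsilon\Vert P_0)\lesssim d\,\epsilon^2\sum_{t\ge2k-1}\frac{t^2(32\lambda)^t}{t!}\lesssim\epsilon^2\,\frac{n^{2k-1}}{d^{2k-2}}.$$

Take $\epsilon=c\min\{1,\ n^{-1/2}(d/n)^{k-1}\}$, with $c\le\epsilon_0$ small enough that (4) applies. Lemma 2 and Proposition 2 give $R_n(\mathcal U_k)\gtrsim\epsilon$. Since $n\le d$, this is the claimed bound. ∎
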